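# Broadcast Channel Games: Uniqueness of Equilibria and the Exact Scope of MIMO MAC-BC Game Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator can steer selfish users who share a power budget by assigning them weights, provided that the weights determine a single normalized equilibrium. We study this question for the MIMO Gaussian broadcast channel (BC) with a fixed dirty paper coding order and for the sum power multiple access channel (MAC) with the reverse decoding order. We prove a duality: for given numbers of user antennas, one convex cone of weights governs both games. In its interior the equilibrium is unique for every channel and power. Outside it, each game has at least three equilibria on some channel with enough antennas at the central terminal. With $K$ users, and user 1 interference free in the BC, the interior contains all weights with $r_i\le(1+\frac4{K+1})r_j$ for $i<j$. The order $1/K$ is optimal when antenna numbers are unrestricted. For two users, and for channels degraded in the coding order, both games have a unique equilibrium for all positive weights. We also show that the previously asserted equality of the two equilibrium rate regions fails in general, and we determine all channels for which it holds at every power.

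## I. Introduction

In a decentralized wireless network, users with separate objectives often draw on a common power budget. The choice of one user then limits the choices of the others, and their interaction is a generalized Nash equilibrium problem. Such a problem typically has a continuum of generalized Nash equilibria (GNEs). Rosen's normalized equilibrium (NoE) [1] selects among them by charging user $k$ a price inversely proportional to a weight $r_k$. The weights predict the outcome only when the NoE is unique.

Yerramalli, Jain and Mitra [2], [3] introduced this model for the Gaussian BC and the sum power MAC. Number the users so that user 1 is interference free in the BC and user $K$ is interference free in the MAC. For the aligned and degraded BC, they prove uniqueness when $r_1\ge\dots\ge r_K$, and for two users when $r_1\ge r_2/4$ [3, Thms. 1, 2]. For the MAC they prove uniqueness of the equilibrium rates when $r_1\le\dots\le r_K$ [3, Thm. 4]. Like the earlier MAC analysis in [4], these proofs verify Rosen's diagonal strict concavity through trace inequalities [5], [6]. Later work extends Rosen's condition [7] and studies NoEs of cognitive radio networks [8].

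The paper [3] also asserts uniqueness of rates for the general BC with ordered weights, Pareto optimality of all equilibria, and equality of the BC and MAC equilibrium rate regions (its Theorems 3, 5 and 6). The last assertion is modeled on the duality of achievable rates [9], [10]. That duality extends to stationary points of weighted sum rates [11], [12], but these points account for the interference caused to others, which selfish users ignore. Examples 1 and 2 below show that all three assertions need correction.

In this paper we first strengthen the uniqueness theorems. For degraded channels and for two users we remove every restriction on the weights, in both games. For general channels we identify a convex cone $\mathcal R$ which, up to its boundary, is exactly the set of weights that guarantee uniqueness. We give explicit conditions for membership and examine their sharpness. All our uniqueness statements concern the strategies as well as the rates.

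We then settle the scope of the duality. The two equilibrium rate regions agree at every power if and only if each pair of channel Gram matrices is orthogonal, equal, or proportional to one projection (Theorem 5). A different duality holds without such restrictions. Taken over all channels, the matrices that describe how the MAC users respond to prices are, up to closure, the transposes of those of the BC. Consequently the same cone $\mathcal R$ governs both games (Theorem 6).

Section II reduces uniqueness to the monotonicity of one scalar function. Sections III and IV treat the BC and the MAC. Section V discusses Pareto optimality, Section VI proves the two duality theorems, and Section VII concludes.

## II. Preliminaries

We write $A^*$ for the conjugate transpose. For Hermitian matrices, $\langle A,B\rangle=\operatorname{Tr}AB$, $\|A\|$ is the Frobenius norm and $A_+$ is the positive part. A matrix $U$ is an isometry if $U^*U=I$, and a contraction if $U^*U\preceq I$. The all-ones vector is $\mathbf 1$.

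### A. The Two Games

The central terminal has $n$ antennas and user $k$ has $n_k$ antennas. The channel $H_k\in\mathbb C^{n_k\times n}$ is nonzero, the noise is white, and $G_k=H_k^*H_k$. A profile $Q=(Q_1,\dots,Q_K)$ is feasible if $Q_k\succeq0$ and $\sum_k\operatorname{Tr}Q_k\le P$, where $P>0$. The utilities in the BC are
$$v_k=\log\frac{\det(I+H_kS_kH_k^*)}{\det(I+H_kS_{k-1}H_k^*)},\qquad S_k=\sum_{j\le k}Q_j.\tag{1}$$
In the dual sum power MAC they are
$$v_k=\log\frac{\det Z_k}{\det Z_{k+1}},\qquad Z_k=I+\sum_{j\ge k}H_j^*Q_jH_j.\tag{2}$$

**Definition 1.** A feasible $Q$ is a *GNE* if no user gains from a feasible unilateral deviation. It is an *NoE* for $r\in(0,\infty)^K$ if $B=Q$ maximizes $\sum_kr_kv_k(B_k,Q_{-k})$ over all feasible $B$.

**Definition 2.** The channel is *degraded* (in the coding order) if $G_1\succeq\dots\succeq G_K$.

After noise whitening, this class contains the aligned and degraded BCs of [3].

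By rotating the antennas of user $k$ and deleting zero rows, we may assume that $H_k$ has full row rank $m_k\le n_k$. No equilibrium is lost, since a best response in the MAC puts no power on a deleted antenna. Set $N_k=(H_kH_k^*)^{-1}$ and $V_k=H_k^*N_k^{1/2}$. Then $V_k$ is an isometry and $H_k=N_k^{-1/2}V_k^*$.

### B. Characterization of the Equilibria

Let $A_k=V_k^*Q_kV_k$ in the BC and $A_k=Q_k$ in the MAC. In both games $v_k=\log\det(W_k+A_k)-\log\det W_k$, where
$$W_k=N_k+V_k^*S_{k-1}V_k\ \ \text{(BC)},\qquad W_k=(H_kZ_{k+1}^{-1}H_k^*)^{-1}\ \ \text{(MAC)}.\tag{3}$$
In the BC, the unique covariance of least trace with a given $A_k$ is $Q_k=V_kA_kV_k^*$. For a water level $\mu_k>0$, the unique maximizer of $\mu_kv_k-\operatorname{Tr}Q_k$ is therefore given by classical water-filling:
$$A_k=(\mu_kI-W_k)_+.\tag{4}$$

Equations (3) and (4) form a recursion, which runs upward from user 1 in the BC and downward from user $K$ in the MAC. Denote its solution by $Q(\mu)$, and put
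$$p_k(\mu)=\operatorname{Tr}Q_k(\mu),\qquad F_r(t)=\sum_kp_k(tr).$$
The map $M\mapsto M_+$ is the projection onto a convex cone (see [13] for this view of water-filling), so $p$ is locally Lipschitz. Also $F_r(t)=0$ exactly when $t\le t_0(r):=\min_k\lambda_{\min}(N_k)/r_k$. The interference-free user ensures that $F_r(t)\to\infty$ as $t\to\infty$.

**Lemma 1.** In either game, the GNEs are the profiles $Q(\mu)$ of total power $P$. The NoEs for $r$ are the profiles $Q(tr)$ with $F_r(t)=P$. Distinct solutions $t$ give distinct rate vectors.

*Proof:* A best response is water-filling that exhausts the power left by the other users. This gives the first claim.

The maximization in Definition 1 is a concave program satisfying Slater's condition. Its power multiplier $\lambda$ is positive, because the objective is unbounded without the power constraint. The Lagrangian separates over the users, and its maximizer is (4) with $\mu=r/\lambda$. This gives the second claim.

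Let $t<t'$ be two solutions. Take the first user in the recursion that is active at $t$ or at $t'$. It has $W_k=N_k$ in both profiles, so its rate is strictly larger at $t'$. ∎

### C. A Test for Uniqueness

Call $\mu$ *regular* if every $M_k=\mu_kI-W_k$ is nonsingular. Let $M$ be a nonsingular Hermitian matrix with eigenvalues $\lambda_i$. By the Daleckii–Krein formula [14, Sec. V.3], the positive part is differentiable at $M$. In an eigenbasis of $M$, its derivative $\Gamma_M$ multiplies entry $(i,j)$ by the divided difference
$$\gamma_{ij}=\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}\in[0,1].\tag{5}$$
Thus $\Gamma_M$ is self-adjoint, and $\Gamma_{\epsilon M}=\Gamma_M$ for $\epsilon>0$. The matrix $\Gamma_M(I)$ is the projection onto the positive eigenspace of $M$.

**Lemma 2.** Fix a channel and one of the games.

(a) Let $O$ be an open set of weights and let $c>0$. Suppose that $F_r'(t)\ge c$ whenever $r\in O$, $t>t_0(r)$ and $tr$ is regular. Then for every $r\in O$ the function $F_r$ is strictly increasing beyond $t_0(r)$, and the NoE is unique for every $P$.

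(b) If $r$ is regular and $F_r'(1)<0$, there are at least three NoEs with distinct rates for $P=F_r(1)$.

*Proof:* (a) Given the levels that precede it in the recursion, only finitely many values of $\mu_k$ make $M_k$ singular. Hence almost every $\mu$ is regular. By Fubini's theorem, for almost every $r$ the point $tr$ is regular for almost every $t$. For such $r\in O$, integration gives $F_r(t')-F_r(t)\ge c(t'-t)$ whenever $t_0(r)<t<t'$. Continuity extends this to all $r\in O$, and Lemma 1 applies.

(b) We have $P>0$, since $F_r$ is nonnegative and decreases through $t=1$. The function exceeds $P$ just to the left of 1 and is below $P$ just to the right. It therefore also takes the value $P$ in $(0,1)$ and in $(1,\infty)$. ∎

### D. Response Matrices

Fix $n_1,\dots,n_K$. Choose integers $1\le m_k\le n_k$, isometries $U_k\in\mathbb C^{d\times m_k}$, and nonsingular Hermitian $m_k\times m_k$ matrices $M_k$. Put $C_{kj}=U_k^*U_j$ and $\Gamma_k=\Gamma_{M_k}$. For $y\in\mathbb R^K$ define
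$$D_k=\Gamma_k\Big(y_kI-\sum_{j<k}C_{kj}D_jC_{kj}^*\Big),\qquad (Jy)_k=\operatorname{Tr}D_k.\tag{6}$$
The dimension $d$ is arbitrary. Since the isometries enter only through the $C_{kj}$, we can always take $d=\sum_kn_k$.

**Definition 3.** A matrix $J$ obtained from (6) is a *response matrix*. The *uniqueness cone* is
$$\mathcal R=\{r\in(0,\infty)^K:\ \mathbf 1^TJr\ge0\text{ for every response matrix }J\}.$$

This convex cone depends only on $n_1,\dots,n_K$.

**Lemma 3.** (a) The backward recursion
$$E_k=\Gamma_k\Big(y_kI-\sum_{j>k}C_{kj}E_jC_{kj}^*\Big)\tag{7}$$
satisfies $\operatorname{Tr}E_k=(J^Ty)_k$.

(b) Every interior point of $\mathcal R$ has a neighborhood $O$ and a constant $c>0$ such that $\mathbf 1^TJr\ge c$ whenever $r\in O$ and some $M_k$ has a positive eigenvalue.

*Proof:* (a) On tuples of Hermitian matrices, let $\Gamma$ act blockwise and let $(\mathcal LD)_k=\sum_{j<k}C_{kj}D_jC_{kj}^*$. Let $\mathcal Ey=(y_kI)_k$. Then $J=\mathcal E^*(1+\Gamma\mathcal L)^{-1}\Gamma\mathcal E$, and so
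$$J^T=\mathcal E^*\Gamma(1+\mathcal L^*\Gamma)^{-1}\mathcal E=\mathcal E^*(1+\Gamma\mathcal L^*)^{-1}\Gamma\mathcal E.$$
Since $C_{jk}=C_{kj}^*$, the sum in (7) is $(\mathcal L^*E)_k$.

(b) Choose $O$ and $c$ so that $r-ce_b\in\mathcal R$ for all $r\in O$ and all coordinate vectors $e_b$. Let $b$ be the largest index with $\Gamma_b\ne0$. For $y=e_b$, the only nonzero matrix in (6) is $D_b=\Gamma_b(I)$. Hence $\mathbf 1^TJr\ge c\,\mathbf 1^TJe_b\ge c$. ∎

When $y=r$, we write $X_k=\sum_{j\le k}U_jD_jU_j^*$. Then (6) becomes
$$D_k=\Gamma_k(r_kI-U_k^*X_{k-1}U_k),\qquad \mathbf 1^TJr=\operatorname{Tr}X_K.\tag{8}$$

## III. The Broadcast Channel Game

**Proposition 1.** At a regular $\mu$, the BC Jacobian $\partial p/\partial\mu$ is a response matrix built from $M_k=\mu_kI-W_k$. Conversely, given $\mu>0$, every response matrix is the Jacobian of some BC with $n=\sum_kn_k$ for which $\mu$ is regular.

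*Proof:* Differentiating (3) and (4) gives (6) with $U_k=V_k$. For the converse, take the data of (6) and set
$$N_k=\mu_kI-\epsilon M_k-\epsilon\sum_{j<k}C_{kj}(M_j)_+C_{kj}^*,\qquad H_k=N_k^{-1/2}U_k^*.$$
For small $\epsilon>0$ we have $N_k\succ0$. By induction $\mu_kI-W_k=\epsilon M_k$, and $\Gamma_{\epsilon M_k}=\Gamma_k$. ∎

### A. Uniqueness of NoEs

Let $\Theta(r)$ be the symmetric tridiagonal matrix with unit diagonal and entries $\Theta_{k-1,k}=-\frac12\sqrt{r_{k-1}/r_k}$.

**Proposition 2.** For any antenna numbers, each of the following conditions places $r$ in the interior of $\mathcal R$:

(a) $K=2$;

(b) $\Theta(r)\succ0$;

(c) $r_i\le(1+\frac4{K+1})r_j$ for all $i<j$.

The Cauchy–Schwarz step in (b) parallels the proof of the two-user trace inequality in [6]. The estimate in (c) is a discrete form of Opial's inequality [15].

*Proof:* (a) The matrices $\Pi_k=U_k\Gamma_k(I)U_k^*$ are projections. By (8), for all $r>0$,
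$$\mathbf 1^TJr=r_1\operatorname{Tr}\Pi_1(I-\Pi_2)+r_2\operatorname{Tr}\Pi_2\ge0.$$

(b) Let $Y=r_kI-U_k^*X_{k-1}U_k$. Then $D_k=\Gamma_kY$ and $r_kI-U_k^*X_kU_k=(1-\Gamma_k)Y$. By (5), these two matrices have a nonnegative inner product. Therefore
$$r_k\operatorname{Tr}D_k\ge\langle X_k-X_{k-1},X_k\rangle\ge\|X_k\|^2-\|X_k\|\,\|X_{k-1}\|.$$
Divide by $r_k$ and sum. With $\xi_k=\|X_k\|/\sqrt{r_k}$, this gives $\mathbf 1^TJr\ge\xi^T\Theta(r)\xi\ge0$. The condition $\Theta(r)\succ0$ is open, so $r$ is an interior point.

(c) We verify (b). Put $\epsilon=4/(K+1)$ and $w_k=\max_{i\le k}r_i/r_k$. Then $1\le w_k\le1+\epsilon$ and $r_{k-1}/r_k\le w_k/w_{k-1}$.

For $\xi\ne0$, set $z_k=|\xi_k|/\sqrt{w_k}$ and $z_0=z_{K+1}=0$. For $1\le k\le K+1$, set $d_k=z_k-z_{k-1}$ and $d_k^-=\max(-d_k,0)$. Then
$$\xi^T\Theta\xi\ge\sum_{k\le K}w_kz_kd_k\ge\frac12\sum_{k\le K+1}d_k^2-\epsilon\sum_{k\le K}z_kd_k^-.$$
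We have $z_k\le\sum_{j>k}d_j^-$, and the $d_k$ sum to zero without all vanishing. Hence
$$\sum_kz_kd_k^-<\frac12\Big(\sum_kd_k^-\Big)^2=\frac18\Big(\sum_k|d_k|\Big)^2\le\frac{K+1}8\sum_kd_k^2.$$
Thus $\xi^T\Theta\xi>0$. ∎

**Theorem 1.** Fix $n_1,\dots,n_K$ and $r>0$, and consider the BC game.

(a) If $r$ is interior to $\mathcal R$, the NoE is unique for every $n$, every channel and every $P$.

(b) If $r\in\mathcal R$, then on every channel the NoE is unique for all but countably many $P$.

(c) If $r\notin\mathcal R$, then some channel with $n=\sum_kn_k$ has, for some $P$, at least three NoEs with distinct rate vectors.

*Proof:* At regular points, Proposition 1 gives $F_r'(t)=\mathbf 1^TJr$. Part (a) follows from Lemmas 3(b) and 2(a).

The convex set $\mathcal R$ has nonempty interior by Proposition 2. Each $r\in\mathcal R$ is therefore a limit of interior points, so $F_r$ is nondecreasing. Such a function repeats only countably many values, which proves (b).

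For (c), choose $J$ with $\mathbf 1^TJr<0$, realize it at $\mu=r$ by Proposition 1, and apply Lemma 2(b). ∎

**Theorem 2.** On a degraded channel, the BC game has a unique NoE for every $r>0$ and every $P$.

*Proof:* Let $j<k$. Since $G_k\preceq G_j$, we have $H_k=LH_j$ for a contraction $L$ of full row rank. Put $\Omega=I+H_jS_jH_j^*$. Then $I+H_kS_{k-1}H_k^*\succeq L\Omega L^*$ and $L^*(L\Omega L^*)^{-1}L\preceq\Omega^{-1}$. Thus, at $Q(\mu)$,
$$V_kW_k^{-1}V_k^*=H_k^*(I+H_kS_{k-1}H_k^*)^{-1}H_k\preceq H_j^*\Omega^{-1}H_j=V_j(W_j+A_j)^{-1}V_j^*\preceq\mu_j^{-1}I.$$
So $W_k\succeq\mu_jI$, and user $k$ is silent if $\mu_k\le\mu_j$.

Along $\mu=tr$ we may therefore delete every user whose weight does not exceed all earlier weights. The remaining weights increase, so Proposition 2(c) and Theorem 1(a) apply. ∎

The proof shows that only user 1 is active under the hypothesis $r_1\ge\dots\ge r_K$ of [3, Thm. 1].

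### B. Weights with Several NoEs

**Example 1.** Take $H_1=(1,0)/\sqrt{276}$, $H_2=(1,1)/\sqrt{76}$, $H_3=(1,0)$ and $r=(12,2,1)$. The recursion is
$$p_1=(12t-276)_+,\quad p_2=(2t-38-p_1/2)_+,\quad p_3=(t-1-p_1-p_2/2)_+.$$
The values $t=45/2$, $24$ and $301/12$ give the powers $(0,7,18)$, $(12,4,9)$ and $(25,0,0)$. These are three NoEs for $P=25$ with different rates.

This refutes [3, Thm. 3] for the order $r_1\ge\dots\ge r_K$ treated in its proof. That proof identifies $H_kS_kH_k^*$ with $\sum_{j\le k}H_jQ_jH_j^*$. The printed statement can also be read with the opposite order. The proof in [3] does not cover that reading, for which uniqueness follows from Theorem 1 and Proposition 2(c).

**Theorem 3.** Let $K\ge2$ and $m=\lfloor K/2\rfloor$. Let $r^{a,b}$ have its first $m$ entries equal to $a>0$ and the others equal to $b>0$.

(a) If all $n_k\ge K^2$ and $b/a\le1-52/m$, then $r^{a,b}\notin\mathcal R$.

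(b) Let all $n_k=1$. If $\eta<1/(1+\sqrt{K/2})$, the cube $[1-\eta,1+\eta]^K$ lies in the interior of $\mathcal R$. If $1/\sqrt m<\eta<1$, then $r^{1+\eta,1-\eta}\notin\mathcal R$.

(c) If $K=3$ and all $n_k=1$, then $\mathcal R=\{r>0:\ r_1\le r_2+r_3+2\sqrt{r_3(r_2+r_3)}\}$.

By (a), the tolerance in Proposition 2(c) is optimal up to a constant factor for large $K$. By (b), the critical deviation from equal weights for single-antenna users is $(1+o(1))\sqrt{2/K}$.

*Proof:* We begin with a construction used in (a) and (b). Choose $M_k=I$ and write $\Pi_k=U_kU_k^*$. Then (8) reads
$$r_kI-X_k=\Lambda_k(r_kI-X_{k-1}),\qquad\Lambda_kY=Y-\Pi_kY\Pi_k.$$
The choice $M_k=-I$ acts as $\Pi_k=0$. We use it for idle users, including user $K$ when $K$ is odd. Each $\Lambda_k$ is an orthogonal projection on the space of Hermitian matrices.

Use the sequence $\Pi_1,\dots,\Pi_m,\Pi_m,\dots,\Pi_1$. Put $\Lambda=\Lambda_m\cdots\Lambda_1$ and $B=I-\Lambda I$. The matrix $B$ is built from $B_0=0$ by the $m$ steps
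$$B_k=B_{k-1}+\Pi_k(I-B_{k-1})\Pi_k.$$
Let $\ell=\sum_k\|B_k-B_{k-1}\|^2$. By Pythagoras, $\|I-B\|^2=\|I\|^2-\ell$, that is, $\|B\|^2=2\operatorname{Tr}B-\ell$. For $r=r^{a,b}$ we have $X_m=aB$ and $bI-X_{2m}=\Lambda^*(bI-aB)$. Therefore
$$\mathbf 1^TJr=b\operatorname{Tr}I-\langle I-B,\,bI-aB\rangle=a\ell-(a-b)\operatorname{Tr}B.$$
It follows that
$$1-b/a>\ell/\operatorname{Tr}B\quad\Longrightarrow\quad r^{a,b}\notin\mathcal R.\tag{9}$$

(a) The hypothesis forces $m>52$. Let $q$ be the largest integer with $10.5\cdot2^{q/2}\le m$, and work in dimension $2^q\le K^2$. The first step makes $B$ a rank-one projection. It is followed by stages $j=1,\dots,q$.

At the start of stage $j$, the current matrix $B$ has $2^{j-1}$ eigenvalues at least 1, and its other eigenvalues are zero. In an orthonormal eigenbasis, pair each of these $2^{j-1}$ eigenvectors with its own null vector. This gives $2^{j-1}$ orthogonal invariant planes. Put $\delta=2^{-j/2}$. In each unfinished plane, with current eigenvalues $\alpha\ge1\ge\beta$, choose a unit vector $u$ as follows.

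- If $\beta<1-\delta$, choose $u$ with $u^*Bu=1-\delta$.
- Otherwise choose an eigenvector for $\beta$. The step raises $\beta$ to 1 and finishes the plane.

Take the sum of the matrices $uu^*$ as the next projection, and repeat until all planes are finished. Each step adds $(1-u^*Bu)uu^*$ in each unfinished plane. Afterwards $u^*Bu=1$, so $\alpha\ge1\ge\beta$ persists.

Within a plane, $\|I-B\|$ does not increase. If the plane starts with eigenvalues $(\alpha_0,0)$, then $(\alpha-1)^2\le(\alpha_0-1)^2+1\le\alpha_0^2$. Its trace therefore grows by at most 2. Every step but the last adds $\delta$ to this trace, and the last adds at most $\delta$. So the plane finishes within $3/\delta$ steps and contributes at most $2\delta$ to $\ell$. Both of its eigenvalues are then at least 1, as the next stage requires.

In total, $\operatorname{Tr}B\ge2^q$ and
$$\ell\le\sum_{j=0}^q2^{j/2}<3.5\cdot2^{q/2}.$$
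The number of steps is at most $3\sum_{j=0}^q2^{j/2}<m$, and we pad with idle users. By maximality of $q$,
$$\ell/\operatorname{Tr}B<3.5\cdot10.5\sqrt2/m<52/m.$$
Now apply (9).

(b) For the negative statement, work in dimension $m$ and put $\delta=1/(1+\sqrt m)$. Start with a rank-one projection. Before each later step, the current $B$ has a null vector and an eigenvalue at least 1. We may thus use $uu^*$ for a unit vector with $u^*Bu=1-\delta$. This gives
$$\operatorname{Tr}B=1+(m-1)\delta=\sqrt m,\qquad\ell=1+(m-1)\delta^2=\frac{2\sqrt m}{1+\sqrt m}.$$
The condition in (9) reduces to $\eta>1/\sqrt m$.

For the positive statement, each $\Gamma_k$ is 0 or 1. Discard the users with $\Gamma_k=0$, and assume that some user remains. The $D_k$ are scalars and $U_k^*X_kU_k=r_k$, so
$$2r_kD_k=\|X_k\|^2-\|X_{k-1}\|^2+D_k^2.$$
Writing $X$ for the final $X_k$, we obtain
$$2\sum_kD_k=\|X\|^2+\sum_k(D_k-r_k+1)^2-\sum_k(r_k-1)^2.$$
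The last remaining user gives $\|X\|\ge1-\eta$, and the first has $D_k=r_k$. The right side is thus at least $(1-\eta)^2+1-K\eta^2\ge2(1-\eta)^2-K\eta^2>0$. The same holds for a slightly larger cube.

(c) If some $\Gamma_k=0$, the two-user calculation gives $\mathbf 1^TJr\ge0$. Otherwise
$$\mathbf 1^TJr=r_3+\operatorname{Tr}X_2-U_3^*X_2U_3.$$
Restrict $X_2$ to a plane containing $U_1$ and $U_2$, with $U_2$ as the first basis vector. Its diagonal is $(r_2,x)$ and its off-diagonal entry has squared modulus $x(r_1-x)$. Here $x=r_1(1-|C_{21}|^2)$ ranges over $[0,r_1]$.

The minimum of $\mathbf 1^TJr$ over $U_3$ is the smaller eigenvalue of $X_2+r_3I$ on this plane. Hence $r\in\mathcal R$ if and only if
$$x^2-(r_1-r_2-r_3)x+r_3(r_2+r_3)\ge0\quad\text{for all }x\in[0,r_1].$$
This is the stated condition. ∎

## IV. The Sum Power MAC Game

In the MAC, the effective noise (3) depends nonlinearly on the other strategies. A change of coordinates nevertheless turns its derivative into the backward recursion (7).

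### A. Response to the Water Levels

**Proposition 3.** At a regular $\mu$, the MAC satisfies
$$\frac{\partial p_k}{\partial\log\mu_j}=\mu_kJ_{jk}\tag{10}$$
for a response matrix $J$ built from $M_k=\mu_kI-W_k$. Conversely, given $\mu>0$, every response matrix is a limit of matrices that arise in this way from MACs with $n=\sum_kn_k$.

*Proof:* Put $T_k=W_k+Q_k$. From $H_kZ_{k+1}^{-1}Z_k=W_k^{-1}T_kH_k$ we get
$$W_kH_kZ_{k+1}^{-1}=T_kH_kZ_k^{-1},\qquad T_k^{-1}=H_kZ_k^{-1}H_k^*.\tag{11}$$
Let a dot denote the derivative in a direction $\dot\mu$. Then
$$\dot Q_k=\Gamma_k(\dot\mu_kI-\dot W_k),\qquad\dot W_k=W_kH_kZ_{k+1}^{-1}\dot Z_{k+1}Z_{k+1}^{-1}H_k^*W_k.\tag{12}$$
Define
$$B_k=H_k^*T_k^{1/2},\qquad E_k=T_k^{-1/2}\dot Q_kT_k^{-1/2},\qquad C_{kj}=B_k^*Z_{\min(k,j)}^{-1}B_j.$$
Since $\dot Z_{k+1}=\sum_{j>k}B_jE_jB_j^*$, equations (11) and (12) give
$$T_k^{-1/2}\dot W_kT_k^{-1/2}=\sum_{j>k}C_{kj}E_jC_{kj}^*.$$

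The matrix $T_k$ is diagonal in an eigenbasis of $M_k$, and it equals $\mu_kI$ on the positive eigenspace. By (5), the map $Y\mapsto T_k^{-1/2}YT_k^{-1/2}$ commutes with $\Gamma_k$, and $\Gamma_k(T_k^{-1})=\Gamma_k(I)/\mu_k$. So $E$ solves (7) with $y_k=\dot\mu_k/\mu_k$. The diagonal of $\dot Q_k$ vanishes on the negative eigenspace, so
$$\operatorname{Tr}\dot Q_k=\mu_k\operatorname{Tr}(T_k^{-1}\dot Q_k)=\mu_k\operatorname{Tr}E_k.\tag{13}$$

Equation (10) now follows from Lemma 3(a), provided that $C_{kj}=U_k^*U_j$ for some isometries. Put $\Delta_1=Z_1^{-1}$ and $\Delta_l=Z_l^{-1}-Z_{l-1}^{-1}\succeq0$ for $l\ge2$. Such differences of inverses also underlie the covariance transforms in [11], [12]. Let $U_k$ be the column of $K$ blocks
$$\Delta_1^{1/2}B_k,\ \dots,\ \Delta_k^{1/2}B_k,\ 0,\ \dots,\ 0.$$
Telescoping gives $U_k^*U_j=C_{kj}$, and $C_{kk}=I$ by (11).

For the converse, take the data of (6) and a small $\epsilon>0$. For $k=K,\dots,1$, define
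$$W_k=\mu_kI-\epsilon M_k,\qquad Q_k=\epsilon(M_k)_+,\qquad H_k=W_k^{-1/2}U_k^*Z_{k+1}^{1/2}.$$
These matrices satisfy (3) and (4), with the prescribed $\Gamma_k$. As $\epsilon\to0$ we have $Z_k\to I$ and $B_k\to U_k$. Hence $C_{kj}\to U_k^*U_j$, and the response matrices converge. ∎

### B. Uniqueness of NoEs on Degraded Channels

**Theorem 4.** On a degraded channel, the sum power MAC game has a unique NoE for every $r>0$ and every $P$.

*Proof:* Write $H_{k+1}=L_kH_k$ with $L_k$ a contraction. Let $\mu=tr$ be regular with $t>t_0(r)$, and differentiate in the direction $\dot\mu=\mu$. Define
$$\tilde Y_K=0,\qquad Y_k=\dot Q_k+\tilde Y_k,\qquad\tilde Y_k=L_k^*Y_{k+1}L_k\quad(k<K).$$
Then $\dot Z_{k+1}=H_k^*\tilde Y_kH_k$, so (12) gives $\dot W_k=\tilde Y_k$. Consequently
$$\dot Q_k=\Gamma_k(\mu_kI-\tilde Y_k),\qquad\mu_kI-Y_k=(1-\Gamma_k)(\mu_kI-\tilde Y_k).$$

Use the inner product $\langle A,B\rangle_k=\operatorname{Re}\operatorname{Tr}(T_k^{-1}AB)$. In an eigenbasis of $M_k$ it is an entrywise inner product with positive weights. Hence (5) gives $\langle\dot Q_k,\mu_kI-Y_k\rangle_k\ge0$. With (13), this yields
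$$2\operatorname{Tr}\dot Q_k\ge2\langle\dot Q_k,Y_k\rangle_k=\|Y_k\|_k^2-\|\tilde Y_k\|_k^2+\|\dot Q_k\|_k^2.\tag{14}$$

By (11), $L_kT_k^{-1}L_k^*=H_{k+1}Z_k^{-1}H_{k+1}^*\preceq T_{k+1}^{-1}$. Since also $L_kL_k^*\preceq I$,
$$\|\tilde Y_k\|_k^2=\operatorname{Tr}\big(L_kT_k^{-1}L_k^*\cdot Y_{k+1}L_kL_k^*Y_{k+1}\big)\le\|Y_{k+1}\|_{k+1}^2.$$
Summing (14) gives $2tF_r'(t)\ge\sum_k\|\dot Q_k\|_k^2$.

The active user $b$ of largest index has $\dot Q_b=\mu_b\Gamma_b(I)$, so $\|\dot Q_b\|_b^2\ge\mu_b=tr_b$. Therefore $F_r'(t)\ge\frac12\min_kr_k$, and Lemma 2(a) applies near every $r>0$. ∎

## V. Relationship between Equilibria and Pareto Optimal Solutions

For an $m\times m$ matrix $W\succ0$, let $f(R,W)$ be the least power that achieves rate $R$ against noise $W$. It is attained by water-filling. Scaling and single-beam transmission give
$$f(R,cW)=cf(R,W),\qquad f(R,W)\le(e^R-1)\lambda_{\min}(W).\tag{15}$$
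For large $R$ all modes are active, and then
$$f(R,W)=m(e^R\det W)^{1/m}-\operatorname{Tr}W.\tag{16}$$

Given $W_k$, the rate $R_k$ determines the water-filling covariance. Hence, in each game, every $R\in[0,\infty)^K$ is the rate vector of exactly one profile $Q(\mu)$. Denote its total power by $P_{\rm BC}(R)$ or $P_{\rm MAC}(R)$. By Lemma 1, the *equilibrium rate region* at power $P$, that is, the set of GNE rate vectors, is the level set of this function at $P$.

We use the duality theorem of [9]: for every profile in one of (1) and (2), there is a profile in the other with the same rates and no greater total power.

**Proposition 4.** If $P_{\rm BC}(R)\ne P_{\rm MAC}(R)$, the equilibrium with the larger total power is not Pareto optimal for its own budget and coding order.

*Proof:* Transfer the cheaper profile to the other game by [9]. Give the spare power to the user who interferes with nobody, namely user $K$ in the BC or user 1 in the MAC. Its rate increases and the other rates are unchanged. ∎

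**Example 2.** Let $H_1=(1,0)$, $H_2=(1,1)/\sqrt2$ and $R=(\log2,\log2)$. In each game the interference-free user spends power 1. The other user sees effective noise $3/2$ in the BC and $4/3$ in the MAC. Thus
$$P_{\rm BC}(R)=5/2,\qquad P_{\rm MAC}(R)=7/3.$$
By symmetry, these values do not depend on the coding orders. At $P=5/2$ the equilibrium rate regions differ, and the BC has an equilibrium that is not Pareto optimal. Theorems 5 and 6 of [3] therefore fail in general. The inefficiency of selfish water-filling is familiar from interference networks [11], [13].

## VI. Game Duality between the MAC and the BC

### A. Duality of Equilibrium Rates

**Theorem 5.** The equilibrium rate regions of (1) and (2) coincide for every $P>0$ if and only if each pair $i\ne j$ satisfies one of the following:

1. $G_iG_j=0$;
2. $G_i=G_j$;
3. $G_i$ and $G_j$ are positive multiples of the same orthogonal projection.

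For every other channel, one of the two games has, at some power, an equilibrium that is not Pareto optimal.

*Proof:* The regions coincide for all $P$ exactly when $P_{\rm BC}\equiv P_{\rm MAC}$. The last claim thus follows from the first and Proposition 4. Let $\mathcal V_k$ be the range of $G_k$.

*Necessity.* Set all rates but two to zero, and relabel those users as 1 and 2 in their original order. Then
$$P_{\rm BC}=f(R_1,N_1)+f(R_2,\,N_2+V_2^*Q_1V_2),$$
$$P_{\rm MAC}=f(R_2,N_2)+f\big(R_1,\,(H_1Z_2^{-1}H_1^*)^{-1}\big).$$
The BC covariance $Q_1$ depends only on $R_1$, and the MAC matrix $Z_2$ depends only on $R_2$. We consider three cases.

Suppose that $\mathcal V_1\not\subseteq\mathcal V_2$. Fix $R_1$ so large that $Q_1$ has range $\mathcal V_1$, and let $R_2\to\infty$. If $\Pi$ is the projection onto $\mathcal V_2^\perp$, then $Z_2^{-1}\succeq\Pi$ and $H_1\Pi\ne0$. By (15), the second term of $P_{\rm MAC}$ stays bounded. Comparing the coefficients of $e^{R_2/m_2}$ by (16) gives
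$$\det(N_2+V_2^*Q_1V_2)=\det N_2.$$
So $V_2^*Q_1V_2=0$, and condition 1 holds.

Suppose that $\mathcal V_1\subsetneq\mathcal V_2$. Fix $R_2$ so large that $Z_2\succ I$ on $\mathcal V_2$, and let $R_1\to\infty$. The matrix $V_2^*Q_1V_2$ is singular, so by (15) the second term of $P_{\rm BC}$ stays bounded. Comparing the coefficients of $e^{R_1/m_1}$ gives $\det(H_1Z_2^{-1}H_1^*)=\det(H_1H_1^*)$. This contradicts $H_1Z_2^{-1}H_1^*\prec H_1H_1^*$.

Suppose finally that $\mathcal V_1=\mathcal V_2$, of dimension $m$. Restrict to this space and rotate the user antennas so that $H_k=N_k^{-1/2}$ and $G_k=N_k^{-1}$. Put
$$x=(e^{R_1}\det N_1)^{1/m},\qquad y=(e^{R_2}\det N_2)^{1/m},\qquad g=(\det G_2)^{1/m}.$$
Take $x$ large, and then $y$ large. Then $Q_1=xI-N_1$ in the BC and $Z_2=yG_2$ in the MAC. By (15) and (16),
$$P_{\rm BC}=myg\det(xI+N_2-N_1)^{1/m}-\operatorname{Tr}N_2,$$
$$P_{\rm MAC}=my-\operatorname{Tr}N_2+y\,(mgx-\operatorname{Tr}N_1G_2).$$
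Equality means that, for all large $x$,
$$\det(xI+N_2-N_1)=(x+c)^m,\qquad c=\frac{\operatorname{Tr}[(N_2-N_1)G_2]}{mg}.$$
Hence $N_2-N_1=cI$, and the definition of $c$ becomes $c(\operatorname{Tr}G_2-mg)=0$. If $c=0$, condition 2 holds. Otherwise the eigenvalues of $G_2$ have equal arithmetic and geometric means. Then $N_2$ and $N_1$ are scalar matrices, and condition 3 holds.

*Sufficiency.* The users split into groups with a common range, and different groups have orthogonal ranges. Both power functions add over the groups. Within a group, restricted to its range of dimension $m$, either all $N_k$ equal one matrix $N$ or all have the form $N_k=\sigma_kI$.

In the first case, $W_k$ is $N$ plus the sum of the covariances that precede user $k$ in the recursion. Successive water-filling gives $\sum_kQ_k=(\max_k\mu_k\,I-N)_+$, and the rates telescope. Both powers equal $f(\sum_kR_k,N)$.

In the second case, put $s_k=e^{R_k/m}$. In the BC, $S_k+\sigma_kI=s_k(S_{k-1}+\sigma_kI)$. In the MAC, $Q_k=\sigma_k(s_k-1)Z_{k+1}$ and $Z_k=s_kZ_{k+1}$. Both powers equal $m\sum_k\sigma_k(s_k-1)\prod_{j>k}s_j$. ∎

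The condition of Theorem 5 always holds when $n=1$. When $n\ge2$ and $K\ge2$, it fails for almost every channel.

### B. Duality of Responses and of Uniqueness

Fix $n_1,\dots,n_K$ and $\mu>0$. Let $\mathcal S_{\rm BC}(\mu)$ be the set of matrices $(\partial p_k/\partial\log\mu_j)_{k,j}$ of all BCs, with any $n$, for which $\mu$ is regular. Define $\mathcal S_{\rm MAC}(\mu)$ in the same way. Since $1/\mu_j$ is the price of power for user $j$, these matrices describe how the power demands respond to relative price changes.

**Theorem 6.** (a) For every $\mu>0$, the set $\mathcal S_{\rm MAC}(\mu)$ is a dense subset of $\{\Sigma^T:\Sigma\in\mathcal S_{\rm BC}(\mu)\}$.

(b) All three parts of Theorem 1 hold for the sum power MAC, with the same cone $\mathcal R$. In particular, the following are equivalent for $r>0$:

- $r\in\mathcal R$;
- every BC has a unique NoE for all but countably many $P$;
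- every sum power MAC has a unique NoE for all but countably many $P$.

*Proof:* By Proposition 1, $\mathcal S_{\rm BC}(\mu)$ consists of all matrices $J\operatorname{diag}(\mu)$ with $J$ a response matrix. By Proposition 3, $\mathcal S_{\rm MAC}(\mu)$ consists of the matrices $\operatorname{diag}(\mu)J^T$ for a dense set of such $J$. This proves (a).

At a regular point $\mu=tr$ of the MAC, (10) gives
$$F_r'(t)=\frac1t\sum_{k,j}tr_kJ_{jk}=\mathbf 1^TJr.$$
This is the formula used for the BC, so the proofs of Theorem 1(a) and (b) apply unchanged. If $r\notin\mathcal R$, choose $J$ with $\mathbf 1^TJr<0$. This strict inequality survives the approximation in Proposition 3 at $\mu=r$, and Lemma 2(b) gives three NoEs.

In either game, a negative derivative of $F_r$ forces a whole interval of values $P$ to be taken more than once. Together with Theorem 1(b) for both games, this proves the equivalence. ∎

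Proposition 2 and Theorem 3 therefore apply equally to the MAC. Theorem 6 relates the two families of games: the BC associated with a MAC equilibrium depends on that equilibrium, and it need not have the same channel matrices.

## VII. Conclusions

We reduced uniqueness in the BC and sum power MAC games to the monotonicity of total power demand. This gave uniqueness for all positive weights on degraded channels and for two users. For general channels it gave a single cone of weights that governs both games, because their responses to prices are related by transposition. The equilibrium rate regions agree at every power only on the channels listed in Theorem 5.

Three questions remain open. For boundary points of $\mathcal R$ we have not excluded a countable set of exceptional powers. We have determined the order, but not the best constant, of the $1/K$ tolerance. We also do not know whether the two games have the same uniqueness weights when the number of central antennas is fixed below $\sum_kn_k$.
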